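# A semidefinite stability threshold for flexible penalty functions

Claude

*Autonomous unpublished manuscript*

The flexible penalty function of Curtis and Nocedal accepts a sequential quadratic programming step if it sufficiently reduces $f+\pi\|c\|$ for some $\pi$ in an interval. We ask how small the lower end of the interval can be if iterates that start near a minimizer are to stay near it. For a minimizer of an equality-constrained problem satisfying linear independence and second-order sufficiency, we define a threshold by minimizing a norm subject to a linear matrix inequality. It never exceeds the classical exactness threshold, and it can be zero when the multipliers are large. At or above it, the method converges locally at an R-linear rate for all bounded Hessian approximations that are uniformly positive definite on the constraint null spaces. Below it, if the norm is differentiable away from the origin, suitable matrices of this kind expel the iterates from every nearby feasible point other than the minimizer, however large the upper end of the interval. We also give an eigenvalue problem on which the method, with identity matrices, diverges from points arbitrarily close to a global minimizer, and a safeguard that restores stability without extra evaluations.

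*Keywords:* nonlinear programming; sequential quadratic programming; penalty functions; local stability; semidefinite programming.

## 1. Introduction

In this paper, we study the local effect of a step acceptance mechanism for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$, $t<n$, are smooth. Line search sequential quadratic programming (SQP) methods in the tradition of Han (1977) and Powell (1978) judge steps by

$$\phi_\pi(x)\triangleq f(x)+\pi\|c(x)\|.$$

Curtis & Nocedal (2008) proposed to accept any step that sufficiently reduces $\phi_\pi$ for at least one $\pi\in[\pi^l,\pi^u]$. Their idea has since been used by, for example, Gill & Robinson (2011) and Curtis *et al.* (2026b). Because $\pi^u$ guarantees that an acceptable step exists, $\pi^l$ may start at any positive value, and the original experiments use $10^{-8}$. Under boundedness and regularity assumptions, the first-order residual then tends to zero. This leaves open whether a run started next to a minimizer stays there. How large must $\pi^l$ be for that?

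Two standard arguments lead to local convergence. The first uses exactness. Let $x_*$ be a minimizer satisfying the usual regularity conditions, let $\lambda_*$ be its multiplier and let $\|\cdot\|_D$ be the dual norm. If $\pi>\|\lambda_*\|_D$, then $x_*$ is a strict local minimizer of $\phi_\pi$ (Han & Mangasarian, 1979). Short steps that reduce $\phi_\pi$ are then trapped near $x_*$, as in the capture theorem of Bertsekas (1999, Section 1.2). The recent local result of Curtis *et al.* (2026a) for Fletcher's penalty function likewise requires a sufficiently large parameter. When $\pi<\|\lambda_*\|_D$, however, $x_*$ is not even stationary for $\phi_\pi$.

The second argument uses accurate Hessian approximations, for which the step itself contracts the error. The task is then to have unit steps accepted; see Berahas *et al.* (2024). With identity or Gauss–Newton matrices, the full-step iteration can be repelled by a minimizer (Messerer *et al.*, 2021). Nguyen *et al.* (2017) respond by changing the search direction. If the direction is kept, the line search has to supply the stability.

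We are not aware of an earlier result that decides stability when both arguments fail. We identify a number $\pi^s\le\|\lambda_*\|_D$ such that a regular minimizer is stable, for all the Hessian approximations allowed by Curtis and Nocedal, if the initial value satisfies $\pi^l_0\ge\pi^s$. For norms that are differentiable away from the origin, including the Euclidean norm, this condition is also necessary. The upper parameter has no effect on the threshold.

Section 2 defines $\pi^s$. Section 3 proves these statements, treats fixed and Gauss–Newton matrices, and gives a safeguard. Section 4 presents an example.

## 2. A stability threshold

Let $\mathcal L(x,\lambda)\triangleq f(x)+\lambda^Tc(x)$, let $g\triangleq\nabla f$ and let $A$ be the Jacobian of $c$. We call $x_*$ a *regular minimizer* if it satisfies the following conditions, which are in force throughout.

ASSUMPTION 2.1 The functions $f$ and $c$ are three times continuously differentiable near $x_*$, and:

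(a) $c(x_*)=0$, $\nabla_x\mathcal L(x_*,\lambda_*)=0$ and $A_*\triangleq A(x_*)$ has full row rank;

(b) $H\triangleq\nabla^2_{xx}\mathcal L(x_*,\lambda_*)$ is positive definite on the null space of $A_*$.

Put $p=n-t$, and let the columns of $Z\in\mathbb R^{n\times p}$ be a basis of this null space with $Z^THZ=I$. With $\eta\in(0,1)$ denoting the Armijo constant, define

$$\pi^s\triangleq\min\big\{\|y\|_D:\ Z^T\nabla^2_{xx}\mathcal L(x_*,y)Z\succeq(1-\eta)\,Z^T\nabla^2_{xx}\mathcal L(x_*,\lambda_*)Z\big\}. \tag{2.1}$$

Thus $y$ must supply a fraction $1-\eta$ of the curvature of the Lagrangian, but it need not make the Lagrangian stationary. In terms of the quadratic map

$$Q(u)\triangleq\tfrac12\big(u^TZ^T\nabla^2c^i(x_*)Zu\big)_{i=1}^t,$$

the constraint in (2.1) reads

$$(\lambda_*-y)^TQ(u)\le\tfrac\eta2|u|^2\quad\text{for all }u\in\mathbb R^p, \tag{2.2}$$

where $|\cdot|$ is the Euclidean norm.

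Since $y=\lambda_*$ is feasible, $\pi^s\le\|\lambda_*\|_D$. If $Z^T\nabla^2f(x_*)Z\succeq(1-\eta)I$, then $\pi^s=0$ regardless of the size of $\lambda_*$. For one constraint, measured by its absolute value and signed so that $\lambda_*\ge0$, let $\kappa$ be the largest eigenvalue of $Z^T\nabla^2c(x_*)Z$. Then

$$\pi^s=\begin{cases}\lambda_*-\eta/\kappa&\text{if }\lambda_*\kappa>\eta,\\0&\text{otherwise.}\end{cases} \tag{2.3}$$

To motivate the definition, let $e$ be the tangential error. Near $x_*$ we have $f-f(x_*)\approx\frac12|e|^2-\lambda_*^Tc$, and a tangential step $s$ adds about $Q(s)$ to $c$. A step that increases $|e|$ can therefore reduce $\phi_{\pi^l}$ through the infeasibility that it creates. Such a step triggers no update of $\pi^l$, so it can be repeated. Exactness rules out this gain for every possible vector $c$, whereas (2.1) controls only the vectors that the steps generate.

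*Notation.* A subscript $k$ denotes evaluation at $x_k$, and $r_k\triangleq|x_k-x_*|$. We set $Z^+\triangleq(Z^TZ)^{-1}Z^T$ and $e(x)\triangleq Z^+(x-x_*)$. Since $A_*(x-x_*)=c(x)+O(|x-x_*|^2)$, we have

$$x-x_*=Ze(x)+O\big(\|c(x)\|+|x-x_*|^2\big). \tag{2.4}$$

Constants, including those in $O(\cdot)$, never depend on $k$, on the starting point or on the small radius $\rho$ of the neighbourhood considered. The norm $\|\cdot\|$ is arbitrary unless stated otherwise.

## 3. A line search SQP framework

We first recall the method. Given a symmetric matrix $W_k$, the step and a multiplier estimate solve

$$W_kd_k+A_k^T\hat\lambda_k=-g_k,\qquad A_kd_k=-c_k, \tag{3.1}$$

so that

$$g_k^Td_k=\hat\lambda_k^Tc_k-d_k^TW_kd_k. \tag{3.2}$$

Set $\chi_k=0$ if $c_k=0$, and otherwise

$$\chi_k\triangleq\frac{g_k^Td_k+\frac12\max\{d_k^TW_kd_k,0\}}{(1-\sigma)\|c_k\|}.$$

With $\pi_k^m\triangleq\max\{\pi_k^l,\chi_k\}$ and $D_k\triangleq g_k^Td_k-\pi_k^m\|c_k\|$, the Armijo residual is

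$$\Delta_k(\alpha,\pi)\triangleq\phi_\pi(x_k+\alpha d_k)-\phi_\pi(x_k)-\eta\alpha D_k.$$

ALGORITHM 3.1 **(Curtis & Nocedal, 2008)**

Choose $x_0$, $0<\pi_0^l\le\pi_{-1}^u$, $\varepsilon,\varepsilon^l>0$ and $\eta,\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Choose $W_k$ and solve (3.1).
2. Set $\pi_k^u\leftarrow\pi_{k-1}^u$ if $\pi^u_{k-1}\ge\chi_k$, and $\pi_k^u\leftarrow\chi_k+\varepsilon$ otherwise.
3. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ with $\Delta_k(\alpha_k,\pi)\le0$ for some $\pi\in[\pi_k^l,\pi_k^u]$. Set $x_{k+1}\leftarrow x_k+\alpha_kd_k$.
4. If $\Delta_k(\alpha_k,\pi_k^l)\le0$, set $\pi_{k+1}^l\leftarrow\pi_k^l$. Otherwise, with $\nu=(f_{k+1}-f_k)/(\|c_k\|-\|c_{k+1}\|)$, set
$$\pi_{k+1}^l\leftarrow\min\big\{\pi_k^u,\ \pi_k^l+\max\{0.1(\nu-\pi_k^l),\varepsilon^l\}\big\}.$$

The dual iterates $\lambda_{k+1}=\lambda_k+\alpha_k(\hat\lambda_k-\lambda_k)$ affect $\{x_k\}$ only through the matrices, so we omit them. By the *single-parameter method* we mean the conventional variant that resets $\pi_k^l\leftarrow\pi_k^u$ at the end of Step 2.

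Given $0<\mu\le M$, we call the matrices *admissible* if $|W_k|\le M$ and $u^TW_ku\ge\mu|u|^2$ whenever $A_ku=0$. These are the conditions on $W_k$ in the original global analysis.

DEFINITION 3.2 The minimizer $x_*$ is *stable* if, for all $0<\mu\le M$ and $\rho>0$, there is $\rho_0>0$ such that no run with admissible matrices and $r_0\le\rho_0$ produces an iterate with $r_k>\rho$.

### 3.1 *Local analysis*

Fix $\mu$ and $M$, and consider a run with admissible matrices. We call an iteration *quiet* if it does not change $\pi^l$. A quiet iteration satisfies $\Delta_k(\alpha_k,\pi_k^l)\le0$.

Our first lemma is largely a local, uniform version of estimates of Curtis & Nocedal (2008).

LEMMA 3.3 If $\rho$ is sufficiently small and $r_0,\dots,r_k\le\rho$, then:

(a) $|d_k|=O(r_k)$, $r_k=O(|d_k|)$, $\hat\lambda_k-\lambda_*=O(r_k)$ and $r_{k+1}=O(r_k)$;

(b) $\pi_k^u\le\bar\pi\triangleq\max\{\pi_{-1}^u,\ \varepsilon+(\|\lambda_*\|_D+1)/(1-\sigma)\}$, and at most a constant number $J$ of the iterations $0,\dots,k$ are not quiet;

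(c) $\alpha_k\ge\underline\alpha$ for a constant $\underline\alpha\in(0,1)$, and $c_{k+1}=O(r_k^2)$.

*Proof.* The matrix of (3.1) has a uniformly bounded inverse, and it maps $(d_k,\hat\lambda_k-\lambda_*)$ to $-(\nabla_x\mathcal L(x_k,\lambda_*),c_k)=O(r_k)$. Conversely, $\nabla\mathcal L(x_k,\hat\lambda_k)=-(W_kd_k,A_kd_k)$, and $\nabla^2\mathcal L(x_*,\lambda_*)$ is nonsingular. This proves (a).

The component of $d_k$ orthogonal to the null space of $A_k$ is $O(\|c_k\|)$. Hence

$$d_k^TW_kd_k\ge\mu|d_k|^2-O(r_k\|c_k\|). \tag{3.3}$$

With (3.2), this gives $(1-\sigma)\chi_k\le\|\lambda_*\|_D+O(r_k)$, and so $\pi_k^u\le\bar\pi$. Each increase of $\pi^u$ is at least $\varepsilon$. Each increase of $\pi^l$ is at least $\varepsilon^l$ or makes $\pi^l=\pi^u$, in which case $\pi^l$ cannot change again until $\pi^u$ does. This proves (b).

From $\pi_k^m\ge\chi_k$, (3.2) and (3.3), there is $\gamma>0$ such that

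$$D_k\le-\tfrac12\max\{d_k^TW_kd_k,0\}-\sigma\pi_0^l\|c_k\|\le-\gamma(|d_k|^2+\|c_k\|).$$

Taylor's theorem gives $\Delta_k(\alpha,\pi_k^m)\le(1-\eta)\alpha D_k+C\alpha^2|d_k|^2$. Since $\pi_k^m\in[\pi_k^l,\pi_k^u]$, a trial value $\alpha$ is rejected only if

$$(1-\eta)\gamma(|d_k|^2+\|c_k\|)<C\alpha|d_k|^2.$$

Thus $\alpha_k$ is bounded away from zero, and either $\alpha_k=1$ or $c_k=O(r_k^2)$. In both cases, $c_{k+1}=(1-\alpha_k)c_k+O(r_k^2)=O(r_k^2)$. □

Next we expand the acceptance test to second order.

LEMMA 3.4 Suppose that $A_kd_k=-c_k$, $r_k+|d_k|=O(h)$ and $c_k=O(h^2)$, with $h$ small. For $\alpha\in(0,1]$, put $e=e(x_k)$, $s=\alpha Z^+d_k$ and $c^+=c(x_k+\alpha d_k)$. Then $e(x_k+\alpha d_k)=e+s$,

$$c^+=(1-\alpha)c_k+Q(s)+O(h^3), \tag{3.4}$$

and

$$\begin{aligned}\Delta_k(\alpha,\pi)={}&(1-\eta)e^Ts+\tfrac12|s|^2-\lambda_*^T(c^+-c_k)+\pi(\|c^+\|-\|c_k\|)\\&-\eta\alpha(\lambda_*^Tc_k-\pi_k^m\|c_k\|)+O(h^3).\end{aligned} \tag{3.5}$$

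*Proof.* By (2.4), $x_k-x_*=Ze+O(h^2)$. Since $A_*d_k=O(h^2)$, we also have $\alpha d_k=Zs+O(h^2)$. Expanding $c$ about $x_k$ gives (3.4). Expanding $\mathcal L(\cdot,\lambda_*)$ and its gradient about $x_*$ gives

$$\begin{aligned}f(x_k+\alpha d_k)-f_k&=e^Ts+\tfrac12|s|^2-\lambda_*^T(c^+-c_k)+O(h^3),\\ \alpha g_k^Td_k&=e^Ts+\alpha\lambda_*^Tc_k+O(h^3),\end{aligned}$$

and (3.5) follows. □

Since $\phi_{\pi^l}$ need not have a minimizer at $x_*$, we need another Lyapunov function. The one used below includes a running bound on the gain available from the infeasibility of earlier steps.

LEMMA 3.5 Fix $y$ satisfying (2.2). Let $1\le a\le N$ and $r_0,\dots,r_{N-1}\le\rho$, with $\rho$ sufficiently small. Suppose that the iterations $a,\dots,N-1$ are quiet, with lower parameter $\pi$, and that

$$y^Tc_k\le\pi\|c_k\|+O(r_{k-1}^3),\qquad a\le k\le N-1. \tag{3.6}$$

Then $\sum_{k=a}^Nr_k^2=O(r_{a-1}^2)$.

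*Proof.* By Lemma 3.3(a), we may assume that $N\ge a+3$. Put $s_k=\alpha_kZ^+d_k$ and

$$E_k=\tfrac12|e(x_k)|^2,\quad S_k=\tfrac12|s_k|^2,\quad b_k=(\lambda_*-y)^Tc_k,\quad v_k=\pi\|c_k\|-y^Tc_k.$$

By Lemma 3.3, we may apply Lemma 3.4 with $h=r_{k-1}$. From (3.4) and (2.2),

$$b_{k+1}\le(1-\alpha_k)b_k+\eta S_k+Cr_{k-1}^3. \tag{3.7}$$

Define $B_a=|b_a|$ and

$$B_{k+1}=(1-\underline\alpha)B_k+\eta S_k+Cr_{k-1}^3. \tag{3.8}$$

By induction, $B_k\ge\max\{b_k,0\}$ and $B_{k+1}\ge\eta S_k$.

As $\pi_k^m\ge\pi$, (3.6) gives $\lambda_*^Tc_k-\pi_k^m\|c_k\|\le b_k+O(r_{k-1}^3)$. Substituting this into (3.5), and using $\Delta_k(\alpha_k,\pi)\le0$, we obtain

$$(1-\eta)(E_{k+1}-E_k)+(v_{k+1}-v_k)-(b_{k+1}-b_k)\le-\eta S_k+\eta\alpha_kb_k+O(r_{k-1}^3). \tag{3.9}$$

Now let

$$U_k\triangleq(1-\eta)(E_k+B_k-b_k)+v_k.$$

Add $\eta$ times (3.7) and $1-\eta$ times (3.8) to (3.9). The terms in $\alpha_kb_k$ cancel, and the coefficient of $S_k$ is $-\eta+\eta^2+\eta(1-\eta)=0$. Therefore

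$$U_{k+1}-U_k\le-(1-\eta)\underline\alpha B_k+O(r_{k-1}^3).$$

We have $U_a=O(r_{a-1}^2)$ and, by (3.6), $U_{N-1}\ge-O(r_{N-2}^3)$. Let $\Sigma=\sum_{k=a}^Nr_k^2$. Summing over $a\le k\le N-2$ gives

$$\eta\sum_{k=a}^{N-3}S_k\le\sum_{k=a}^{N-2}B_k=O(r_{a-1}^2+\rho\Sigma).$$

Moreover, $r_k=O(|d_k|)=O(|s_k|+r_{k-1}^2)$, and the last three terms of $\Sigma$ are $O(r_{N-3}^2)$. Hence $\Sigma=O(r_{a-1}^2+\rho\Sigma)$, which proves the result for small $\rho$. □

We can now prove the first half of our main result.

THEOREM 3.6 If $\pi_0^l\ge\pi^s$, then $x_*$ is stable. More precisely, for all $0<\mu\le M$ there are $\rho_0>0$ and $\Gamma>1$ such that every run with admissible matrices and $r_0\le\rho_0$ satisfies

$$r_k^2\le\Gamma(1-1/\Gamma)^k\,r_0^2\qquad\text{for all }k. \tag{3.10}$$

*Proof.* Let $y$ solve (2.1). Then $y^Tc_k\le\pi_k^l\|c_k\|$ for all $k$, so (3.6) holds.

Suppose that $r_0,\dots,r_{N-1}\le\rho$ and $0\le j<N$. Let $j_1<\dots<j_q$ be the iterations strictly between $j$ and $N$ that are not quiet, and put $j_0=j$ and $j_{q+1}=N$. Lemma 3.5 gives

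$$\sum_{k=j_i+1}^{j_{i+1}}r_k^2\le Cr_{j_i}^2,\qquad i=0,\dots,q.$$

Since $q\le J$, there is a constant $\Gamma>1$ such that $\sum_{k=j}^Nr_k^2\le\Gamma r_j^2$.

If $r_0\le\rho/\sqrt\Gamma$, induction now shows that $r_N\le\rho$ for all $N$. The tails $\Sigma_j=\sum_{k\ge j}r_k^2$ then satisfy $\Sigma_j\le\Gamma(\Sigma_j-\Sigma_{j+1})$, which yields (3.10). □

The constants depend on the initial penalty parameters only through a positive lower bound and an upper bound on them. The proof also applies unchanged to the single-parameter method.

### 3.2 *Sharpness of the threshold*

In this subsection, $\|\cdot\|$ is differentiable away from the origin, and hence continuously differentiable there. We write $\pi=\pi_0^l$ and suppose that $\pi<\pi^s$. We construct an escaping sequence for a quadratic model and then make Algorithm 3.1 follow it.

Choose $\theta\in(\eta,\frac{1+\eta}2)$ such that, for

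$$R(u)\triangleq\lambda_*^TQ(u)-\tfrac\theta2|u|^2,$$

the following holds:

$$\text{no }y\text{ with }\|y\|_D\le\pi\text{ satisfies }R\le y^TQ\text{ on }\mathbb R^p. \tag{3.11}$$

Such a $\theta$ exists, since otherwise a limit of vectors $y$ as $\theta\downarrow\eta$ would give $\pi^s\le\pi$. Let

$$\mathcal C\triangleq\operatorname{conv}\{Q(u):|u|=1,\ R(u)\ge0\}.$$

This set is compact, and it is nonempty by (3.11) with $y=0$. It excludes the origin because $\lambda_*^Tq\ge\theta/2$ on $\mathcal C$.

We use the S-lemma (see Pólik & Terlaky, 2007). It states that if $P$ and $F$ are quadratic forms, $P$ takes a positive value and $F\le0$ wherever $P\ge0$, then $F+\kappa P\le0$ everywhere for some $\kappa\ge0$.

LEMMA 3.7 There is $\delta>0$ with the following property. Let $\hat q\in\mathcal C$, let $y$ be the gradient of $\|\cdot\|$ at $\hat q$ and let $\hat e\in\mathbb R^p$ be a unit vector. Then some unit vector $u$ satisfies

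$$y^TQ(u)\ge\delta,\qquad R(u)-\pi y^TQ(u)\ge\delta,\qquad\hat e^Tu\le-\delta$$

and, if $p\ge2$, $\operatorname{dist}(u,\mathbb R\hat e)\ge\delta$.

*Proof.* Put $P=y^TQ$ and $F=R-\pi P$. We have $\|y\|_D=1$ and $y^T\hat q=\|\hat q\|>0$. By the definition of $\mathcal C$, there is $u_0$ with $P(u_0)>0$ and $R(u_0)\ge0$.

Suppose that $P$ and $F$ are never both positive. If $P(u)\ge0$, then for one choice of sign $P(u\pm\epsilon u_0)>0$ for all $\epsilon>0$, and so $F(u)\le0$ by continuity. The S-lemma gives $R\le(\pi-\kappa)P$ with $\kappa\ge0$. Evaluation at $u_0$ shows that $\kappa\le\pi$. The vector $(\pi-\kappa)y$ then contradicts (3.11).

The unit vectors with $P>0$ and $F>0$ therefore form a nonempty, symmetric, open subset of the sphere. It contains a vector with $\hat e^Tu<0$ that, if $p\ge2$, is not parallel to $\hat e$. These strict inequalities persist for nearby pairs $(\hat q,\hat e)$, and compactness gives a uniform $\delta$. □

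Our model of the residual (3.5) at a state $(e_k,q_k)\in\mathbb R^p\times\mathbb R^t$ is

$$G_k(s;\eta,\pi')\triangleq(1-\eta)e_k^Ts+\tfrac12|s|^2-\lambda_*^TQ(s)+\pi'\big(\|q_k+Q(s)\|-\|q_k\|\big).$$

LEMMA 3.8 There are $C_0>1$ and $\delta_0\in(0,1)$ such that, for all $K\ge C_0$ and $e_0\ne0$, there exist sequences with $q_0=0$ and $e_{k+1}=e_k+s_k$ satisfying:

(a) $\|q_k\|\le C_0|e_k|^2$, $\ \sum_{j\le k}|e_j|^2\le C_0|e_k|^2$ and $\delta_0|e_k|\le|s_k|\le K|e_k|$;

(b) both $e_k^Ts_k$ and $G_k(s_k;\eta,\pi)$ are at most $-\delta_0|e_k||s_k|$;

(c) each step is either *full*, meaning that $|s_k|=K|e_k|$ and $q_{k+1}=Q(s_k)$, or *damped*, meaning that $q_{k+1}=q_k+Q(s_k)$ and

$$G_k(\beta s_k;\eta,\pi')\ge\delta_0\beta|e_k||s_k|\quad\text{for all }\beta\ge2,\ \pi'\ge\pi.$$

*Proof.* The gradient of the norm is uniformly continuous near $\mathcal C$. Hence there is $z_0>0$ such that, for $\hat q\in\mathcal C$ with gradient $y$, $|u|=1$ and $0\le z\le z_0$,

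$$\pi\big(\|\hat q+zQ(u)\|-\|\hat q\|\big)\le z\big(\pi y^TQ(u)+\delta/2\big). \tag{3.12}$$

Let $\Lambda=\max\{4,\ 1/\delta,\ (1+1/z_0)/\delta^2\}$, and assume that $K^2\ge2\Lambda$. We maintain

$$e_k\ne0,\qquad q_k=T_k\hat q_k,\qquad\hat q_k\in\mathcal C,\qquad0\le T_k\le\Lambda|e_k|^2, \tag{3.13}$$

starting with $T_0=0$ and any $\hat q_0\in\mathcal C$.

*The step.* Take $y$ and $u$ from Lemma 3.7, applied to $\hat q_k$ and $e_k/|e_k|$. Then

$$G_k(\tau u;\theta,\pi)\le-(1-\theta)\delta|e_k|\tau+C\tau^2\qquad(\tau>0).$$

If the left-hand side has a zero in $(0,K|e_k|]$, let $\tau$ be the first one and take the damped step $s_k=\tau u$, with $T_{k+1}=T_k+\tau^2$. Otherwise let $\tau=K|e_k|$ and take the full step $s_k=\tau u$, with $T_{k+1}=\tau^2$. In both cases, $G_k(s_k;\theta,\pi)\le0$ and $\tau\ge\delta_1|e_k|$, where $\delta_1\in(0,1)$ does not depend on $K$. Since $R(u)>0$, we have $Q(u)\in\mathcal C$ and hence $q_{k+1}\in T_{k+1}\mathcal C$.

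*The bound on $T_{k+1}$.* For a full step, $|e_{k+1}|\ge\tau/2$, so $T_{k+1}\le4|e_{k+1}|^2$. For a damped step, the equation $G_k(s_k;\theta,\pi)=0$ can be written as

$$\tfrac{1-\theta}2\big(|e_{k+1}|^2-|e_k|^2\big)=\tau^2R(u)-\pi\big(\|q_k+\tau^2Q(u)\|-\|q_k\|\big).$$

If $\tau^2\le z_0T_k$, the right-hand side is at least $\delta\tau^2/2$, by (3.12) and Lemma 3.7. The same is true if $p=1$, because then $\mathcal C=\{Q(u)\}$ and the difference of norms equals $\tau^2y^TQ(u)$. In these cases $|e_{k+1}|^2\ge|e_k|^2+\delta\tau^2$. In the remaining case, $p\ge2$ and $\tau^2>z_0T_k$, so that

$$|e_{k+1}|\ge\operatorname{dist}(\tau u,\mathbb Re_k)\ge\delta\tau,\qquad T_{k+1}\le(1+1/z_0)\tau^2.$$

Thus $0<T_{k+1}\le\Lambda|e_{k+1}|^2$ in every case, and (3.13) is preserved.

*Growth.* A damped step gives $T_{k+1}\ge(1+\delta_1^2/\Lambda)T_k$, and a full step gives $T_{k+1}\ge2T_k$. Since $\delta_1^2|e_j|^2\le T_{j+1}$, it follows that $\sum_{j<k}|e_j|^2=O(T_k)=O(|e_k|^2)$, uniformly in $K$. This proves (a).

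*The margins.* Part (b) follows from $e_k^Ts_k\le-\delta|e_k||s_k|$ and

$$G_k(s_k;\eta,\pi)=G_k(s_k;\theta,\pi)+(\theta-\eta)e_k^Ts_k.$$

For (c), consider the convex function $z\mapsto\|q_k+zQ(s_k)\|-\|q_k\|$ on $z\ge0$. It vanishes at zero, and it is nonnegative because $y$ is a subgradient of the norm at $q_k$ and $y^TQ(s_k)>0$. Its value at $\beta^2$ is at least $\beta^2$ times its value at $1$. For a damped step, therefore,

$$G_k(\beta s_k;\eta,\pi')\ge\big((1-\theta)\beta^2-(1-\eta)\beta\big)|e_k^Ts_k|\ge(1+\eta-2\theta)\,\delta\beta|e_k||s_k|.$$

Taking $\delta_0$ small and $C_0$ large completes the proof. □

We are now in a position to prove the converse of Theorem 3.6.

THEOREM 3.9 Suppose that $\|\cdot\|$ is differentiable away from the origin and that $\pi_0^l<\pi^s$. For any $\pi^u_{-1}\ge\pi_0^l$, there are $\rho,\mu,M>0$ with the following property. For every feasible $x_0$ with $0<r_0\le\rho$, there are matrices with $\mu I\preceq W_k\preceq MI$ for which Algorithm 3.1 reaches an iterate with $r_k>\rho$ without changing either penalty parameter.

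Consequently, for such norms, **$x_*$ is stable if and only if $\pi_0^l\ge\pi^s$.**

*Proof.* By (2.4), $e_0\triangleq e(x_0)\ne0$. Take the sequences of Lemma 3.8, with $K$ to be fixed below, and let $\bar\alpha\le\delta_0/K$ be a power of $\frac12$. Put $a_k=1$ for a full step and $a_k=\bar\alpha$ for a damped step, so that

$$|s_k|\ge Ka_k|e_k|. \tag{3.14}$$

The radius $\rho$ is chosen last, and the $O(\cdot)$ terms in this proof may depend on $K$ and $\bar\alpha$.

We show by induction that, while the iterates stay within distance $\rho$ of $x_*$, the penalty parameters are unchanged and

$$e(x_k)=e_k,\qquad\|c_k-q_k\|\le(C_0+1)\bar\alpha\sum_{j<k}|e_j|^2. \tag{3.15}$$

This holds for $k=0$. Assume that it holds for $k$. With $C_1=C_0(C_0+2)$, we then have $\|c_k-q_k\|\le C_1\bar\alpha|e_k|^2$ and $\|c_k\|\le C_1|e_k|^2$. By (2.4), $r_k=O(|e_k|)$.

*The matrix.* Let $d$ solve the nonsingular system $Z^+d=s_k/a_k$, $A_kd=-c_k$, and put $\ell=-\nabla_x\mathcal L(x_k,\lambda_*)$. Then $|d|+|\ell|=O(|e_k|)$ and

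$$\ell^Td=-e_k^Ts_k/a_k+O(|e_k|^3)\ge\tfrac12\delta_0K|e_k|^2.$$

Using the BFGS formula, set

$$W_k=I-\frac{dd^T}{d^Td}+\frac{\ell\ell^T}{\ell^Td}.$$

This matrix is positive definite, its trace is bounded and its determinant $\ell^Td/|d|^2$ is bounded away from zero. Its eigenvalues therefore lie in a fixed interval $[\mu,M]$. Since $W_kd=\ell$, the solution of (3.1) is $(d,\lambda_*)$.

By (3.2), the numerator of $\chi_k$ is $\lambda_*^Tc_k-\frac12\ell^Td$. This is negative if $\delta_0K>4C_1\|\lambda_*\|_D$, which we require. Hence $\pi_k^u=\pi_{-1}^u$ and $\pi_k^m=\pi$.

*The line search.* Let $\alpha=\beta a_k\le1$ with $\beta\ge1$, and let $\pi'\in[\pi,\pi_{-1}^u]$. Lemma 3.4, the bounds following (3.15) and $\bar\alpha\le\alpha$ give

$$|\Delta_k(\alpha,\pi')-G_k(\beta s_k;\eta,\pi')|\le C_2\alpha|e_k|^2+O(|e_k|^3),$$

where $C_2$ depends only on $C_1$, $\|\lambda_*\|_D$ and $\pi^u_{-1}$. By (3.14), the margins in Lemma 3.8(b,c) are at least $\delta_0K\alpha|e_k|^2$.

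Fix $K$ so that also $\delta_0K>2C_2$, then fix $\bar\alpha$, and take $\rho$ small. Every trial step-length larger than $a_k$ is now rejected for all $\pi'$ in the interval, while $a_k$ is accepted for $\pi'=\pi$. Thus $\alpha_k=a_k$, the iteration is quiet and $e(x_{k+1})=e_{k+1}$.

Finally, (3.4) gives, for both types of step,

$$\|c_{k+1}-q_{k+1}\|\le\|c_k-q_k\|+\bar\alpha\|q_k\|+O(|e_k|^3).$$

For small $\rho$ the last term is at most $\bar\alpha|e_k|^2$, which proves (3.15) for $k+1$. Lemma 3.8(a) forces $|e_k|\to\infty$, so the run must leave the ball. □

Since $\chi_k\le0$ throughout this run, the theorem also holds for the single-parameter method with initial parameter $\pi$.

### 3.3 *Fixed and Gauss–Newton matrices*

The matrices in Theorem 3.9 are adapted to the run. In several important cases much simpler ones suffice, and the norm need not be differentiable.

THEOREM 3.10 In each of the following cases, there is $\rho>0$ such that Algorithm 3.1 reaches an iterate with $r_k>\rho$, without changing $\pi^l$, from some feasible points arbitrarily close to $x_*$.

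(a) Some unit vector $u$ satisfies

$$\lambda_*^TQ(u)-\pi_0^l\|Q(u)\|>\eta/2, \tag{3.16}$$

and $W_k\equiv H/m$ for a suitable constant $m>0$.

(b) $W_k=\nabla^2f(x_k)$, the matrix $Z^T\nabla^2f(x_*)Z$ is positive definite with an eigenvalue less than $\frac12$, and $\eta$ and $\pi_0^l$ are sufficiently small.

*Proof.* In both cases $W_k=W+O(r_k)$ with $\hat W\triangleq Z^TWZ\succ0$, so the matrices are admissible near $x_*$. Let $1/m$ be the smallest eigenvalue of $\hat W$ and let $u$ be a corresponding unit eigenvector. In case (a) we take the $u$ of (3.16). If $r_k=O(h)$ and $c_k=O(h^2)$, then multiplying the first equation of (3.1) by $Z^T$ and using Lemma 3.3(a) gives

$$Z^+d_k=-\hat W^{-1}e(x_k)+O(h^2).$$

Consider first the iteration with a constant step-length $\bar\alpha\in\{1,\frac12,\dots\}$ such that $\omega\triangleq\bar\alpha m>2$. Start at the feasible point near $x_*$ with $e(x_0)=\xi_0u$, $\xi_0\ne0$. Put $\xi_k=(1-\omega)^k\xi_0$ and

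$$z_0=0,\qquad z_{k+1}=\frac{(1-\bar\alpha)z_k+\omega^2}{(\omega-1)^2},$$

so that $0\le z_k\le\omega/(\omega-2)$. Define

$$\epsilon_k=|e(x_k)/\xi_k-u|,\qquad\epsilon_k'=\|c_k/\xi_k^2-z_kQ(u)\|.$$

While both are at most $1$ and $|\xi_k|$ is small, (3.4) and $|I-\bar\alpha\hat W^{-1}|=\omega-1$ give

$$\epsilon_{k+1}\le\epsilon_k+O(|\xi_k|),\qquad\epsilon'_{k+1}\le\epsilon'_k+O(\epsilon_k+|\xi_k|).$$

Since $|\xi_k|$ grows geometrically, both errors remain $O(|\xi_k|)$ until $|\xi_k|$ exceeds a fixed small number. This iteration therefore leaves a fixed ball.

It remains to show that the line search selects $\bar\alpha$ and that each iteration is quiet. With $\psi(\pi')\triangleq2(\lambda_*^TQ(u)-\pi'\|Q(u)\|)$, (3.5) becomes

$$\frac{\Delta_k(\alpha,\pi')}{\xi_k^2}=\alpha m\Big(\tfrac12\big(1-\psi(\pi')\big)\alpha m-(1-\eta)\Big)+\tfrac12\alpha z_k\big(\psi(\pi')-\eta\psi(\pi_k^m)\big)+O(|\xi_k|). \tag{3.17}$$

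The penalty parameters are at most $\bar\pi$, which does not depend on $m$.

In case (a), $\psi_0\triangleq\psi(\pi_0^l)>\eta$. If $\psi_0\ge1$, take $\bar\alpha=1$ and $m$ large. Then (3.17) is negative at $(1,\pi_0^l)$. If $\psi_0<1$, choose $\omega>2$ with

$$1-\eta<(1-\psi_0)\omega<2(1-\eta),$$

and let $m=\omega/\bar\alpha$. At $\alpha=\beta\bar\alpha$, the first term of (3.17) is a negative constant for $\beta=1$ and $\pi'=\pi_0^l$. It is at least a positive constant times $\beta$ for $\beta\ge2$ and $\pi'\ge\pi_0^l$. The second term is $O(\beta\bar\alpha)$, so a small $\bar\alpha$ gives the required signs.

In case (b), $m>2$ and $\psi(0)=1-1/m$. Take $\bar\alpha=1$, so that $z_k\le m^2/(m-1)^2$. For $\alpha=1$ and $\eta=\pi'=0$, the first two terms of (3.17) sum to at most

$$-\frac m2+\frac m{2(m-1)}<0.$$

The sum remains negative for small $\eta$ and $\pi'=\pi_0^l$. □

The eigenvalue condition in (b) says that the full-step Gauss–Newton iteration is linearly unstable at $x_*$. With small $\eta$ and $\pi_0^l$, the line search thus fails to correct this instability whenever it occurs.

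Condition (3.16) follows from $\pi_0^l<\pi^s$ in two common situations, and the threshold is then sharp for fixed matrices.

- For one constraint, $y=\pi_0^l\operatorname{sign}\lambda_*$ violates (2.2) at some unit vector $u$. Since $\pi_0^l<|\lambda_*|$, the number $Q(u)$ has the sign of $\lambda_*$, and (3.16) follows.
- For the $\ell_1$ norm, suppose that each $Z^T\nabla^2c^i(x_*)Z$ is semidefinite. Take $y^i=\pm\pi_0^l$ with the corresponding sign. Then $y^TQ=\pi_0^l\|Q\|_1$, and a violation of (2.2) is exactly (3.16).

In general, however, no single direction detects the threshold. Take the Euclidean norm, $x=(u,v)\in\mathbb R^2\times\mathbb R^3$, $c=v+Q(u)$ and $f=\frac12|u|^2-c^1$, where

$$Q(u)=\tfrac12\big(|u|^2,\ N(u_1^2-u_2^2),\ 2Nu_1u_2\big).$$

Here $\lambda_*=(1,0,0)$. Summing (2.2) over the two coordinate vectors gives $y^1\ge1-\eta$, and $(1-\eta,0,0)$ is feasible, so $\pi^s=1-\eta$. Condition (3.16) holds only for $\pi_0^l<(1-\eta)/\sqrt{1+N^2}$, which is arbitrarily smaller.

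### 3.4 *A safeguard*

Stability can be enforced without knowing $\pi^s$. Let $\hat\nu_k=\hat\lambda_k^Tc_k/\|c_k\|$, with $\hat\nu_k=0$ if $c_k=0$, and append the following step to Algorithm 3.1.

5. If $\hat\nu_k>\pi_{k+1}^l$, increase $\pi_{k+1}^l$ by $\max\{0.1(\hat\nu_k-\pi_{k+1}^l),\varepsilon^l\}$, and then set $\pi_k^u\leftarrow\max\{\pi_k^u,\pi_{k+1}^l\}$.

This needs no additional evaluations or linear solves. By (3.2), the numerator of $\hat\nu_k$ is $g_k^Td_k+d_k^TW_kd_k$. Penalty updates that give the curvature term this full weight are known; see, for example, Berahas *et al.* (2021). Step 5 applies a damped update of that kind to the lower parameter.

THEOREM 3.11 With Step 5, every regular minimizer is stable and satisfies the conclusion of Theorem 3.6, for every norm and every $\pi_0^l>0$.

*Proof.* Near $x_*$ we have $\hat\nu_k\le\|\lambda_*\|_D+1$. Step 5 increases $\pi^l$ by at least $\varepsilon^l$, to at most $\hat\nu_k+\varepsilon^l$. It therefore acts a bounded number of times, and Lemma 3.3 holds with larger $\bar\pi$ and $J$. In a quiet iteration $k\ge1$,

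$$\lambda_*^Tc_k=\hat\lambda_k^Tc_k+O(r_k\|c_k\|)\le\pi_k^l\|c_k\|+O(r_{k-1}^3).$$

This is (3.6) for $y=\lambda_*$, which satisfies (2.2). The proof of Theorem 3.6 now applies. □

The global guarantee is retained as well. Curtis & Nocedal (2008, Theorem 3.11) prove that $\nabla\mathcal L(x_k,\lambda_k)\to0$ if the matrices are admissible, the singular values of $A_k$ are bounded away from zero, and the iterates lie in a convex set on which $f$, $c$ and their first two derivatives are bounded. Under these assumptions $\{\hat\lambda_k\}$ is bounded. Step 5 then acts finitely often, and their theorem applies to the rest of the run.

## 4. An example

The instability need not end with a brief excursion. Consider the eigenvalue problem

$$\min_{x=(\xi,\zeta)}\ -50\xi^2-48\zeta^2\quad\text{s.t.}\quad\tfrac12(\xi^2+\zeta^2-1)=0, \tag{4.1}$$

with $\|c\|=|c|$. The point $x_*=(1,0)$ is a regular global minimizer with $\lambda_*=100$, and (2.3) gives $\pi^s=100-4\eta$. The next result covers all the parameter values in Table 1 of Curtis & Nocedal (2008).

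THEOREM 4.1 Apply Algorithm 3.1 to (4.1) with $W_k\equiv I$, $\sigma=0.1$ and $\pi_0^l\le50$, the other parameters being arbitrary. From every feasible point with $0<|\zeta_0|\le|\xi_0|$, all steps have $\alpha_k=1$, the parameter $\pi^l$ never changes, and

$$|x_k|^2\ge2\cdot3^k|\xi_0\zeta_0|\to\infty.$$

*Proof.* Put $S=\zeta^2/|x|^2$, $P=1-c/|x|^2=\frac12(1+|x|^{-2})$ and $w=P+4S$. Solving (3.1) gives

$$x_+\triangleq x+d=\big(w\xi,\ -(4-w)\zeta\big),\qquad\hat\lambda=101-w,\qquad c(x_+)=\tfrac12|d|^2.$$

The starting points lie in

$$\mathcal R=\{x:\ |x|\ge1,\ \zeta\ne0,\ 1\le w\le3\}.$$

The inequality $w\ge1$ is equivalent to $c\le4\zeta^2$. On $\mathcal R$ we have $\frac12<P\le1$, so $S\le\frac58$ and $\xi^2\ge\frac35\zeta^2$.

We first show that $x\in\mathcal R$ implies $x_+\in\mathcal R$. Since $w\ge1$ and $4-w\ge1$, we have $|x_+|\ge|x|$, $\zeta_+\ne0$ and $P_+\le P$. From $w-1\le4S$,

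$$(w-1)\xi^2\le4S\xi^2=4(1-S)\zeta^2\le(5-w)\zeta^2.$$

It follows that

$$|d|^2=(w-1)^2\xi^2+(5-w)^2\zeta^2\le4(5-w)\zeta^2\le8(4-w)^2\zeta^2. \tag{4.2}$$

Thus $c(x_+)\le4\zeta_+^2$, that is, $w_+\ge1$. Direct calculation also gives

$$4(S_+-S)=\vartheta(2-w),\qquad\vartheta=\frac{32S(1-S)}{P^2+16S(1-S)}\in[0,2].$$

Hence $w_+\le2+(\vartheta-1)(2-w)\le3$, and $\mathcal R$ is invariant.

We next check the Armijo condition on $\mathcal R$. For $\pi\le50$, since $w^2+(4-w)^2\ge8$,

$$\phi_\pi(x_+)-\phi_\pi(x)\le-23\big((w^2-1)\xi^2+((4-w)^2-1)\zeta^2\big)\le-23\cdot\tfrac35\cdot6\,\zeta^2<-82\zeta^2.$$

As $98\le\hat\lambda\le100$, we have $\pi^m\le100/0.9<112$. With (4.2) and $0\le c\le4\zeta^2$, this gives

$$D=-|d|^2-(\pi^m-\hat\lambda)c\ge-16\zeta^2-56\zeta^2=-72\zeta^2.$$

The unit step is therefore accepted for $\pi=\pi_0^l$, for any $\eta\in(0,1)$. Each step multiplies $|\xi\zeta|$ by $w(4-w)\ge3$, and the result follows. □

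On this problem the divergence from nearby points is caused by the flexibility. Start the single-parameter method, with $W_k\equiv I$, $\sigma=0.1$ and any initial parameter at most $50$, at a feasible point close to $(1,0)$ with $\zeta_0\ne0$. It takes the same first step. As $\zeta_0\to0$, we have $c_1\sim8\zeta_0^2$ and $|d_1|^2\sim144\zeta_0^2$, so

$$\chi_1\to\frac{100-9}{0.9}>101>\pi^s.$$

Theorem 3.6 then shows that this method converges to $x_*$ if $|\zeta_0|$ is small. The flexible method computes the same $\chi_1$, but it does not use it to raise $\pi^l$.

## 5. Final remarks

The two ends of a flexible penalty interval have different roles. The upper end ensures that the line search terminates. The lower end decides whether a regular minimizer is stable for all admissible matrices. For a norm that is differentiable away from the origin, the exact requirement is $\pi_0^l\ge\pi^s$. In the range $\pi^s\le\pi_0^l<\|\lambda_*\|_D$, the iterates are captured by a point that is not stationary for $\phi_{\pi_0^l}$.

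The instability requires inaccurate matrices, since Newton steps near a regular primal–dual solution reduce the error for every step-length in $(0,1]$. It is therefore relevant mainly to first-order and Gauss–Newton implementations, for which Step 5 is an inexpensive precaution. The constants in (3.10) are qualitative, because they are compounded over all possible parameter updates.

For nondifferentiable norms, we have proved sufficiency of the threshold in general, but necessity only in the cases covered by Section 3.3. The obstacle is that (3.12) fails at a kink of the norm. Whether (2.1) is the exact threshold for the $\ell_1$ norm with several indefinite constraint Hessians remains open.
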